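\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\einf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}

\title{Bisection proof of the Borell--Brascamp--Lieb inequality with finitely many output functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Borell--Brascamp--Lieb inequality bounds the integral of one output function from below in terms of several input functions.
Satomi recently extended it so that every input has an output of its own.
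We give a short, self-contained proof of this theorem at full strength.

The statement is as follows.
Let $f_1,\dots,f_m,g_1,\dots,g_m$ be nonnegative integrable functions on $\R^d$ with every $\|f_i\|_1>0$, and let $M_p^\lambda$ be the power mean with positive weights $\lambda_1,\dots,\lambda_m$ of sum $1$.
For $-\infty\le p\le 1/d$,
\[
\einf_{x} M_p^\lambda\left(\frac{g_1(z)}{f_1(x_1)},\dots,\frac{g_m(z)}{f_m(x_m)}\right)
\le M_{p/(1-dp)}^\lambda\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right).
\]
Here $z=\sum_i\lambda_ix_i$, each $x_i$ ranges over $\{f_i>0\}$, and $p/(1-dp)$ is read as a limit at the two endpoints.

The proof halves a cube repeatedly and applies the arithmetic--geometric mean inequality near Lebesgue points of the inputs.
It needs no induction on the dimension or on the number of functions, and it quotes no inequality of Brunn--Minkowski type.
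\end{abstract}

\section{Introduction}

Several basic results of convex geometry turn a pointwise bound along convex combinations into a bound between integrals.
The model is the inequality of Borell \cite{Bor75} and Brascamp--Lieb \cite{BL76}, in which inputs $f_1,\dots,f_m$ are compared with one output $g$ (Theorem~\ref{thm:BBL}).
Satomi \cite{Sat26} showed that each $f_i$ may instead be compared with a separate output $g_i$ (Theorem~\ref{thm:main}).
The purpose of this paper is to give a simpler proof of that theorem.
Both statements use the following means.

\begin{definition}[Weighted power mean {\cite[Chapter II]{HLP52}}]
A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$.
For $a\in\R_{\ge0}^m$ and real $p\ne0$, put
\[
M_p^\lambda(a)\coloneqq\left(\sum_{i=1}^m\lambda_ia_i^p\right)^{1/p},
\]
which is understood to be $0$ if $p<0$ and some $a_i$ vanishes.
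The remaining means are
\[
M_0^\lambda(a)\coloneqq\prod_{i=1}^m a_i^{\lambda_i},\qquad
M_{-\infty}^\lambda(a)\coloneqq\min_i a_i,\qquad
M_\infty^\lambda(a)\coloneqq\max_i a_i.
\]
\end{definition}

Throughout, $d$ and $m$ are positive integers, $\lambda$ is a weight, and $i$ runs over $1,\dots,m$.
Integrals and null sets refer to Lebesgue measure, and $|A|$ is the measure of $A$.
For $x=(x_1,\dots,x_m)\in(\R^d)^m$ and $f_1,\dots,f_m\colon\R^d\to\R_{\ge0}$, we write
\[
z_\lambda(x)\coloneqq\sum_{i=1}^m\lambda_ix_i,\qquad
S\coloneqq\{f_1>0\}\times\dots\times\{f_m>0\}.
\]
As in \cite{Sat26}, we also put
\[
Q_d(p)\coloneqq\frac{p}{1-dp}\quad\left(-\infty<p<\frac1d\right),\qquad
Q_d(-\infty)\coloneqq-\frac1d,\qquad
Q_d\left(\frac1d\right)\coloneqq\infty.
\]
With its hypothesis imposed almost everywhere, as in Ishige--Liu--Salani \cite{ILS}, the classical inequality reads as follows.

\begin{theorem}[Borell--Brascamp--Lieb inequality]
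\label{thm:BBL}
Let $f_1,\dots,f_m,g\colon\R^d\to\R_{\ge0}$ be integrable, with every $\|f_i\|_1>0$, and let $-1/d\le\alpha\le\infty$.
If $M_\alpha^\lambda(f_1(x_1),\dots,f_m(x_m))\le g(z_\lambda(x))$ for almost every $x\in S$, then
\[
M_{-Q_d(-\alpha)}^\lambda(\|f_1\|_1,\dots,\|f_m\|_1)\le\|g\|_1.
\]
\end{theorem}

For outputs $g_1,\dots,g_m$ and a power $p$, consider
\begin{equation}
\label{eq:K}
L(x)\coloneqq M_p^\lambda\left(\frac{g_1(z_\lambda(x))}{f_1(x_1)},\dots,\frac{g_m(z_\lambda(x))}{f_m(x_m)}\right),\qquad
K\coloneqq\einf_{x\in S}L(x).
\end{equation}
The next statement, which we call the main theorem, is the one proved here.

\begin{theorem}[Satomi {\cite[Theorem 1.3]{Sat26}}]
\label{thm:main}
Let $f_1,\dots,f_m,g_1,\dots,g_m\colon\R^d\to\R_{\ge0}$ be integrable, with every $\|f_i\|_1>0$.
For any weight $\lambda$ and any $-\infty\le p\le1/d$, the number $K$ in \eqref{eq:K} satisfies
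\begin{equation}
\label{eq:main}
K\le M_{Q_d(p)}^\lambda\left(\frac{\|g_1\|_1}{\|f_1\|_1},\dots,\frac{\|g_m\|_1}{\|f_m\|_1}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:BBL} is the case of equal outputs (Section~\ref{subsec:special}).
The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one.
It starts from a one-dimensional inequality of Brascamp--Lieb and runs an induction on $m$, followed by an induction on $d$.
We need neither that inequality nor the two inductions.

Our strategy is the following.
By the H\"older inequality, it is enough to show that $K\le1$ when $p=1/d$ and $\|g_i\|_1<\|f_i\|_1$ for all $i$.
In this case there are compact sets $A_i$ and a cube $B\supset\sum_i\lambda_iA_i$ such that $f_i$ has more mass on $A_i$ than $g_i$ has on $B$.
Cut $B$ in half, and cut each $A_i$ by a parallel hyperplane so that $f_i$ keeps its excess of mass on both sides.
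The weighted average of the $m$ input cuts lies on one side of the output cut, and on that side the inclusion survives as well (Lemma~\ref{lem:bisection}).
Repeating this, we shrink all the sets to points.
The inputs are then nearly constant, so the ratio of the average of $g_i$ to the value of $f_i$ is at most $|A_i|/|B|$, up to a small error.
The arithmetic--geometric mean inequality gives $\sum_i\lambda_i(|A_i|/|B|)^{1/d}\le1$, which is the required bound.

Section~\ref{sec:prelim} records the textbook facts that we use.
Section~\ref{sec:previous} compares the argument with earlier work and is not needed for the proof.
Section~\ref{sec:endpoint} contains the bisection argument for $p=1/d$, and Section~\ref{sec:general} deduces Theorem~\ref{thm:main} from it.

\section{Power means and other preliminaries}
\label{sec:prelim}

This section lists standard facts (Section~\ref{subsec:facts}) and recalls the H\"older inequality in the form that we need (Section~\ref{subsec:Holder}).

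\subsection{Standard facts}
\label{subsec:facts}

For fixed $p$, the mean $M_p^\lambda$ is homogeneous of degree one, nondecreasing in each variable, and continuous on $\R_{\ge0}^m$.
Continuity needs a comment only when $-\infty<p<0$ and some $a_i$ tends to $0$, and there it follows from $M_p^\lambda(a)\le\lambda_i^{1/p}a_i$.

\begin{fact}[Comparison of means {\cite[Theorem 16]{HLP52}}]
\label{fact:means}
If $-\infty\le p\le q\le\infty$, then $M_p^\lambda(a)\le M_q^\lambda(a)$ for every weight $\lambda$ and every $a\in\R_{\ge0}^m$.
\end{fact}

\begin{fact}[Lebesgue differentiation theorem {\cite[Section 3.4]{Fol99}}]
\label{fact:Lebesgue}
If $f$ is integrable on $\R^d$, then almost every $y\in\R^d$ is a \emph{Lebesgue point} of $f$, meaning that
\[
\lim_{r\downarrow0}\frac1{r^d}\int_{[-r,r]^d}|f(y+\xi)-f(y)|\,d\xi=0.
\]
\end{fact}

We also use Fubini's theorem, the inner regularity of Lebesgue measure, and Jensen's inequality for the concave function $t\mapsto t^{1/d}$.

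\subsection{H\"older inequality for means}
\label{subsec:Holder}

The following inequality is classical; compare \cite[Section 2.8]{HLP52} and \cite[Section 10]{Gar02}.
It is also used in \cite[Lemma 2.7]{Sat26}.
We include a proof in order to cover the limiting powers.

\begin{lemma}[H\"older inequality]
\label{lem:Holder}
If $-\infty\le p\le1/d$, $a\in\R_{\ge0}^m$, and $b\in\R_{>0}^m$, then
\[
M_p^\lambda(a_1b_1,\dots,a_mb_m)\le M_{1/d}^\lambda(a)\,M_{Q_d(p)}^\lambda(b).
\]
\end{lemma}

\begin{proof}
Put $q=Q_d(p)$ and scale $b$ so that $M_q^\lambda(b)=1$.
If $p=1/d$, then every $b_i\le1$ and the claim is clear.
Otherwise $q$ is finite, and $\mu_i\coloneqq\lambda_ib_i^q$ defines a weight.
With $c_i\coloneqq a_ib_i^{-dq}$, Fact~\ref{fact:means} gives
\[
M_p^\lambda(a_1b_1,\dots,a_mb_m)=M_p^\mu(c)\le M_{1/d}^\mu(c)=M_{1/d}^\lambda(a).
\]
The first equality comes from $q(1-dp)=p$ if $p\ne0,-\infty$, from $M_0^\lambda(b)=1$ if $p=0$, and from $c_i=a_ib_i$ if $p=-\infty$.
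\end{proof}

\section{Relation between the proof and previous results}
\label{sec:previous}

In this section, we recall two special cases of Theorem~\ref{thm:main} (Section~\ref{subsec:special}), identify the sources of our method (Section~\ref{subsec:sources}), and compare it with the original proof (Section~\ref{subsec:Satomi}).

\subsection{Common outputs and the power zero}
\label{subsec:special}

Take $g_1=\dots=g_m=g$ and $p=-\alpha$.
For $t\ge0$ and $a\in\R_{>0}^m$ we have $M_p^\lambda(t/a_1,\dots,t/a_m)=t/M_{-p}^\lambda(a)$.
Hence the hypothesis of Theorem~\ref{thm:BBL} says that $K\ge1$, and its conclusion says that the right-hand side of \eqref{eq:main} is at least $1$.
Our argument therefore proves Theorem~\ref{thm:BBL} as well.

For $p=0$, Borel functions, and an ordinary infimum in \eqref{eq:K}, Theorem~\ref{thm:main} follows from a Pr\'ekopa--Leindler inequality that Cordero-Erausquin--Maurey \cite{CM17} obtained by a stochastic method; see \cite[Section 3.3]{Sat26}.

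\subsection{Bisection arguments of Hadwiger--Ohmann and Lov\'asz--Simonovits}
\label{subsec:sources}

Hadwiger--Ohmann \cite{HO56} proved the Brunn--Minkowski inequality by making matched cuts along coordinate hyperplanes and applying the arithmetic--geometric mean inequality to boxes; see also \cite[Section 4]{Gar02}.
We borrow both ideas.
Their method was adapted to measures by Borell \cite{Bor75}.
Malliaris--Melbourne--Roberto--Roysdon \cite{MMRR25} adapted it to functions, cutting by height instead of position.

In the Hadwiger--Ohmann argument the inputs are cut first, all in the same proportion, and this determines the cut of the output.
With several outputs, the resulting hyperplane need not divide them in the same proportion.
We reverse the order: the output cut is prescribed, and each $f_i$ is cut to suit its own $g_i$.
Only one half may then be usable, but one is enough.
Following a single nested sequence on which strict integral inequalities persist is the scheme of the localization lemma of Lov\'asz--Simonovits \cite{LS93}.

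Two other ingredients are familiar from the case of one output.
The reduction to the extreme power by the H\"older inequality is standard; see, for example, the proof of \cite[Theorem 1.1]{MMRR25}.
Density points are used to handle essential suprema in \cite[Appendix]{BL76}.

\subsection{Proof of Satomi}
\label{subsec:Satomi}

Satomi quotes a minimum-type inequality for two functions on the line from \cite{BL76} and extends it to $m$ functions by induction.
Together with the reverse Minkowski and H\"older inequalities, this settles $d=1$.
A second induction, through slice integrals, gives all dimensions \cite[Sections 4 and 5]{Sat26}.
A shorter derivation from Theorem~\ref{thm:BBL} is given for $p\le1/(d+1)$ in \cite[Section 3.2]{Sat26}.

We keep one device from the one-dimensional part of that proof: in \eqref{eq:min}, the denominators $f_i(x_i)$ are replaced by their minimum.
After localization this costs nothing in any dimension, since all the normalized inputs are close to $1$ on average.
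The differences are summarized in Table~\ref{tab:comparison}.

\begin{table}[htbp]
\centering
\caption{Two proofs of Theorem~\ref{thm:main}}
\label{tab:comparison}
\bigskip
\begin{tabular}{|p{0.2\linewidth}||p{0.36\linewidth}|p{0.33\linewidth}|}
\hline
& \cite{Sat26} & This paper\\
\hline\hline
Main results quoted & Minimum-type inequality of Brascamp--Lieb; reverse Minkowski inequality & Lebesgue differentiation theorem; Jensen's inequality\\
\hline
Number of functions & Induction through essential-supremum convolutions & All $m$ at once\\
\hline
Dimension & Induction through slice integrals & All $d$ at once\\
\hline
Power & Transformed at each step of the induction on $d$ & Fixed at $1/d$ after one use of the H\"older inequality\\
\hline
\end{tabular}
\end{table}

\section{Proof at the endpoint power by bisection}
\label{sec:endpoint}

The goal of this section is the following normalized form of the case $p=1/d$.

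\begin{proposition}
\label{prop:endpoint}
Let $f_i,g_i\colon\R^d\to\R_{\ge0}$ be integrable, with $\|g_i\|_1<\|f_i\|_1$ for every $i$.
If a real number $\kappa\ge0$ satisfies
\begin{equation}
\label{eq:hypothesis}
\kappa\le\sum_{i=1}^m\lambda_i\left(\frac{g_i(z_\lambda(x))}{f_i(x_i)}\right)^{1/d}
\qquad\text{for almost every }x\in S,
\end{equation}
then $\kappa\le1$.
\end{proposition}

Section~\ref{subsec:bisection} describes a single cut, and Section~\ref{subsec:completion} iterates it.

\subsection{Bisection lemma}
\label{subsec:bisection}

A \emph{box} is a product of $d$ compact intervals of positive length, and a \emph{cube} is a box with equal sides.
We write $\xi_k$ for the $k$th coordinate of $\xi\in\R^d$.

\begin{definition}[Admissible tuple]
A tuple $(A_1,\dots,A_m;B)$ of compact sets $A_i\subset\R^d$ and a box $B$ is \emph{admissible} if
\[
\lambda_1A_1+\dots+\lambda_mA_m\subset B
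\qquad\text{and}\qquad
\int_Bg_i<\int_{A_i}f_i\quad\text{for every }i.
\]
\end{definition}

The strict inequalities force every $A_i$ to be nonempty.

\begin{lemma}[Bisection lemma]
\label{lem:bisection}
Let $(A_1,\dots,A_m;B)$ be admissible, and let the hyperplane $\{\xi_k=t\}$ cut $B$ in half.
Then there is an admissible tuple $(A_1',\dots,A_m';B')$ in which $A_i'\subset A_i$ for every $i$ and $B'$ is one of the two closed halves of $B$.
\end{lemma}

\begin{proof}
For real numbers $t_i$ to be chosen, put
\begin{align*}
B^-&\coloneqq B\cap\{\xi_k\le t\}, & A_i^-&\coloneqq A_i\cap\{\xi_k\le t_i\},\\
B^+&\coloneqq B\cap\{\xi_k\ge t\}, & A_i^+&\coloneqq A_i\cap\{\xi_k\ge t_i\}.
\end{align*}
As $t_i$ increases, $\int_{A_i^-}f_i$ moves continuously from $0$ to $\int_{A_i}f_i$, and the latter exceeds $\int_{B^-}g_i+\int_{B^+}g_i$.
So we can choose $t_i$ such that both
\[
\int_{B^-}g_i<\int_{A_i^-}f_i
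\qquad\text{and}\qquad
\int_{B^+}g_i<\int_{A_i^+}f_i.
\]
If $\sum_i\lambda_it_i\le t$, then $\sum_i\lambda_iA_i^-\subset B^-$, and $(A_1^-,\dots,A_m^-;B^-)$ is admissible.
Otherwise $\sum_i\lambda_iA_i^+\subset B^+$, and $(A_1^+,\dots,A_m^+;B^+)$ is admissible.
\end{proof}

\subsection{Completion of the proof at the endpoint power}
\label{subsec:completion}

We now produce shrinking cubes and estimate the average of $\sum_i\lambda_ig_i^{1/d}$ on them from both sides.

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}]
\emph{Step 1: localization.}
By Fact~\ref{fact:Lebesgue} and inner regularity, there are compact sets $A_{i,0}\subset\{f_i>0\}$, consisting of Lebesgue points of $f_i$, with $\int_{A_{i,0}}f_i>\|g_i\|_1$.
Together with a large cube $B_0$ they form an admissible tuple.
Applying Lemma~\ref{lem:bisection} once in each coordinate direction halves the side of the cube.
By repetition we get admissible tuples $(A_{1,n},\dots,A_{m,n};B_n)$, decreasing in $n$, where $B_n$ is a cube of side $\ell_n\to0$.
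By compactness we may pick $y_i\in\bigcap_nA_{i,n}$.

Replace $f_i$ and $g_i$ by
\[
\frac{f_i(y_i+\cdot\,)}{f_i(y_i)}\qquad\text{and}\qquad\frac{g_i(z_\lambda(y)+\cdot\,)}{f_i(y_i)},
\]
and translate the sets accordingly.
This preserves \eqref{eq:hypothesis} and admissibility.
Now $0$ lies in every $A_{i,n}$, hence in every $B_n$, and $0$ is a Lebesgue point of $f_i$ with $f_i(0)=1$.
With $\rho\coloneqq2/\min_i\lambda_i$ and $D_n\coloneqq[-\rho\ell_n,\rho\ell_n]^d$, it follows that
\[
\varepsilon_n\coloneqq\frac1{|B_n|}\sum_{i=1}^m\int_{D_n}|f_i-1|\longrightarrow0.
\]
Put $G\coloneqq\sum_i\lambda_ig_i^{1/d}$.

\medskip
\emph{Step 2: upper bound.}
Fix $n$, and let $s_{ik}$ be the difference between the largest and smallest values of $\xi_k$ on $A_{i,n}$.
Since $\sum_i\lambda_iA_{i,n}\subset B_n$, we have $\sum_i\lambda_is_{ik}\le\ell_n$ for each $k$.
As $|A_{i,n}|\le\prod_ks_{ik}$, the arithmetic--geometric mean inequality gives
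\begin{equation}
\label{eq:volume}
\sum_{i=1}^m\lambda_i|A_{i,n}|^{1/d}
\le\frac1d\sum_{k=1}^d\sum_{i=1}^m\lambda_is_{ik}
\le\ell_n=|B_n|^{1/d}.
\end{equation}
Moreover $s_{ik}\le\ell_n/\lambda_i$ and $0\in A_{i,n}$, so $A_{i,n}\subset D_n$.
Hence
\[
\int_{B_n}g_i<\int_{A_{i,n}}f_i\le|A_{i,n}|+\varepsilon_n|B_n|.
\]
By Jensen's inequality, the subadditivity of $t\mapsto t^{1/d}$, and \eqref{eq:volume},
\begin{equation}
\label{eq:upper}
\frac1{|B_n|}\int_{B_n}G
\le\sum_{i=1}^m\lambda_i\left(\frac{|A_{i,n}|}{|B_n|}+\varepsilon_n\right)^{1/d}
\le1+\varepsilon_n^{1/d}.
\end{equation}

\medskip
\emph{Step 3: lower bound.}
For almost every $x\in(\R^d)^m$,
\begin{equation}
\label{eq:min}
G(z_\lambda(x))\ge\kappa\min_if_i(x_i)^{1/d}\ge\kappa\left(1-\sum_{i=1}^m|f_i(x_i)-1|\right).
\end{equation}
Indeed, the first inequality follows from \eqref{eq:hypothesis} on $S$ and is trivial off $S$.
The second holds because $t^{1/d}\ge\min\{t,1\}\ge1-|t-1|$ for $t\ge0$.

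The map $(w,u)\mapsto x=(w+u_1,\dots,w+u_m)$ is a linear isomorphism from $\R^d\times\ker z_\lambda$ onto $(\R^d)^m$, and $z_\lambda(x)=w$.
By Fubini's theorem, we can therefore fix $u\in\ker z_\lambda$, with every $u_i\in[-\ell_n,\ell_n]^d$, such that \eqref{eq:min} holds at this $x$ for almost every $w$.
(If $m=1$, then $u=0$.)
Since $0\in B_n$, we have $B_n+u_i\subset D_n$.
Averaging \eqref{eq:min} over $w\in B_n$ thus gives
\begin{equation}
\label{eq:lower}
\frac1{|B_n|}\int_{B_n}G\ge\kappa(1-\varepsilon_n).
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, $\kappa(1-\varepsilon_n)\le1+\varepsilon_n^{1/d}$ for every $n$.
Letting $n\to\infty$ yields $\kappa\le1$.
\end{proof}

\section{Proof of the main theorem for all powers}
\label{sec:general}

In this section, one application of Lemma~\ref{lem:Holder} carries Proposition~\ref{prop:endpoint} to the whole range $-\infty\le p\le1/d$.

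\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $K$ is finite, because $L$ is finite on $S$ and $S$ has positive measure.
Choose real numbers $r_i>\|g_i\|_1/\|f_i\|_1$ and put $R\coloneqq M_{Q_d(p)}^\lambda(r_1,\dots,r_m)>0$.
Lemma~\ref{lem:Holder} with $b_i=r_i$ shows that, for almost every $x\in S$,
\[
\left(\frac KR\right)^{1/d}
\le\left(\frac{L(x)}R\right)^{1/d}
\le\sum_{i=1}^m\lambda_i\left(\frac{g_i(z_\lambda(x))/r_i}{f_i(x_i)}\right)^{1/d}.
\]
Since $\|g_i/r_i\|_1<\|f_i\|_1$, Proposition~\ref{prop:endpoint} applies to the functions $f_i$ and $g_i/r_i$, and gives $K\le R$.
Now let each $r_i$ decrease to $\|g_i\|_1/\|f_i\|_1$.
The continuity of $M_{Q_d(p)}^\lambda$ on $\R_{\ge0}^m$ yields \eqref{eq:main}.
\end{proof}

\end{document}
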